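# The Price of Efficient Agnostic PAC-Learning with Overlapping Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples a polynomial time algorithm needs in order to predict within $\varepsilon$ of the best union of $k$ axis-parallel rectangles in the plane, when nothing is assumed about the data. Without a time bound about $k/\varepsilon^2$ examples suffice, whereas known polynomial time methods use about $k^2/\varepsilon^2$.

We give a polynomial time learner that uses $\tilde O(k^{3/2}/\varepsilon^2)$ examples. It competes even with all weighted votes of $k$ rectangles, and hence with all tree ensembles that have $k$ leaves. We then prove that the exponent $3/2$ is optimal, whatever form the learner's hypotheses take, provided that a sparse version of the learning with errors problem is hard. A smaller superlinear lower bound follows from the hardness of noisy 3-XOR, and the corresponding bound for statistical queries needs no assumption.

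## 1 INTRODUCTION

A learning algorithm for real data has to be economical with both computation time and training examples, and it cannot count on the labels to follow a simple rule. In this paper we show that these demands come into conflict already for rules in two numerical attributes, and we determine the size of the conflict.

We work in the model of *agnostic PAC-learning* ([H], [KSS]). Examples $\langle z,b\rangle$ are drawn from an arbitrary distribution $D$ on $\mathbf R^2\times\{0,1\}$. We identify sets with their characteristic functions and write $\mathrm{Error}_D(H):=\Pr[H(z)\ne b]$. An *efficient agnostic learner* for a sequence of classes $\mathcal H_k$ receives $k,\varepsilon,\delta$ and $m(k,\varepsilon,\delta)$ examples. With probability $\ge1-\delta$ it must output a hypothesis $H$ with

$$\mathrm{Error}_D(H)\le\varepsilon+\inf_{H'\in\mathcal H_k}\mathrm{Error}_D(H').$$

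Both the learner and the evaluation of $H$ must take time polynomial in $k$, $1/\varepsilon$ and $1/\delta$. We do not require that $H\in\mathcal H_k$.

Maass [M] designed fast agnostic learners for one rectangle, for two disjoint rectangles, and for $k$ intervals on the line. He was motivated by the good performance of such rules on benchmark data. Later work improved running times and treated other shapes (see e.g. [DGM], [BCNP], [EGR]). We consider the classes that arise when many rectangles are allowed and they may overlap:

- the class $\mathcal U_k$ of unions $R_1\cup\dots\cup R_k$ of rectangles
- the class $\mathcal V_k$ of *weighted votes* $\{z:\sum_{i=1}^k w_iR_i(z)>\theta\}$, with arbitrary real $w_i$ and $\theta$.

A rectangle is any product of two intervals, possibly empty or unbounded. The class $\mathcal V_k$ contains $\mathcal U_k$ and all decision lists of $k$ rectangles. It also contains every thresholded sum of decision trees in two attributes with $k$ leaves in total, as produced by boosting or by random forests.

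Both classes have VC-dimension $O(k\log k)$, so $\tilde O(k/\varepsilon^2)$ examples suffice if time is unlimited. (The notation $\tilde O$ hides logarithmic factors.) For $\mathcal U_k$, a nearly linear dependence on $k$ can be achieved in polynomial time in two special cases. If the labels are free of noise, one can use greedy covering [BEHW]. If the rectangles are disjoint, their union is a decision tree with $O(k)$ leaves [PY], and the best such tree can be found by dynamic programming. Overlapping rectangles may need $\Omega(k^2)$ leaves, and the same method then uses $\tilde O(k^2/\varepsilon^2)$ examples. We know of no better previous bound, and of no previous evidence that more than $\tilde O(k/\varepsilon^2)$ examples are needed.

The closest earlier work concerns other classes. Hazan, Kale and Shalev-Shwartz [HKS] learn matrices that have well-bounded positive semidefinite decompositions, and our algorithm builds on their approach. Daniely, Linial and Shalev-Shwartz [DLS] showed, under an assumption about random 3-CNF formulas, that efficient agnostic learning of halfspaces over 3-sparse vectors needs a superlinear number of examples. They turn each constraint of a random formula into an example. For boxes, such an encoding spends one coordinate on each variable of a constraint. In the plane it therefore reaches only constraints with two variables, and these give no superlinear bound.

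We use two standard results. Throughout, $\sigma_1,\dots,\sigma_m$ are independent uniform signs.

(A) For real symmetric $p\times p$ matrices $A_i$ one has $\mathbf E\,\lambda_{\max}(\sum_i\sigma_iA_i)\le(2\|\sum_iA_i^2\|\ln p)^{1/2}$ ([T], Theorem 4.6.1).

(B) Let $\mathcal F$ be a class of real functions with $|f|\le T$. Suppose that $\mathbf E\sup_{f\in\mathcal F}\frac1m\sum_i\sigma_if(z_i)\le\kappa$ for all $z_1,\dots,z_m$. Then, with probability $\ge1-\delta$ over $m$ examples, the empirical and the true mean of $|f(z)-b|$ differ for all $f\in\mathcal F$ by at most $2\kappa+(T+1)\sqrt{\ln(2/\delta)/(2m)}$ ([MRT], Theorem 3.3 and Lemma 5.7).

Section 2 presents the learner with $\tilde O(k^{3/2}/\varepsilon^2)$ examples. Section 3 proves the matching conditional lower bound. Its main tool is a lifting lemma, which carries noisy equations with any constant number of variables into the plane without destroying their hardness. Section 4 treats noisy 3-XOR, statistical queries and higher dimensions.

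## 2 EFFICIENT AGNOSTIC LEARNING WITH VOTES OF RECTANGLES

**Theorem 1:** *There is an efficient agnostic learner for $\mathcal V_k$, and hence for $\mathcal U_k$, with*

$$m(k,\varepsilon,\delta)=O\Big(\frac{k^{3/2}}{\varepsilon^2}\log^{13}\frac{2k}{\varepsilon\delta}\Big).$$

We first work on a grid $[n]^2$, where $[n]:=\{1,\dots,n\}$ and $n=2^\ell\ge2$. A *dyadic interval* is one that arises from $[n]$ by repeated halving, and a *dyadic rectangle* is a product of two such intervals. The first lemma says that a vote of $k$ rectangles is a vote of only two piecewise constant functions. It uses a division into strips of the kind employed by Overmars and Yap [OY].

**Lemma 1:** *There is a number $K=O(k^{3/2}\ell^2)$ with the following property. Every function $\sum_{i=1}^kw_iR_i$ on $[n]^2$ equals a sum $f_1+f_2$, where $f_j$ is constant on each part of a partition $\mathcal P_j$ of $[n]^2$ into at most $K$ dyadic rectangles.*

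**Proof:** A *break* of an interval is a position between two consecutive elements of $[n]$ of which exactly one lies in the interval. List the at most $2k$ breaks of the horizontal sides of the $R_i$ in increasing order, with multiplicities. Cut the grid vertically at every $g$-th entry, where $g:=\lceil\sqrt k\rceil$. This gives $O(\sqrt k)$ strips, each with fewer than $g$ entries in its interior.

Within a strip, let $f_1$ be the sum of those terms $w_iR_i$ that have an entry in the interior of the strip. It is constant on the at most $(2g+1)^2$ cells formed by extending the edges of these rectangles. Let $f_2$ be the sum of the other terms. Within the strip it depends only on the second coordinate, so it is constant on each of at most $2k+1$ rectangles.

Thus each function has $O(k^{3/2})$ rectangular pieces in total. Every interval is a disjoint union of at most $2\ell$ dyadic intervals, so each piece splits into at most $4\ell^2$ dyadic rectangles. ∎

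The learner does not know the two partitions. We therefore use one convex set that covers all of them. Let $\mathcal I$ be the set of pairs $(P,j)$, where $P$ is a dyadic rectangle and $j\in\{1,2\}$. Then $|\mathcal I|\le8n^2$. Put $\rho:=\lceil\log_2K\rceil+1$. Let $\mathcal X$ be the set of positive semidefinite $\mathcal I\times\mathcal I$ matrices with diagonal entries $\le\rho$ and trace $\le2K\rho$. For $X\in\mathcal X$ define

$$f_X(z):=\sum_{P\ni z}\ \sum_{Q\ni z}X_{(P,1),(Q,2)},$$

where $P$ and $Q$ range over dyadic rectangles. There are $(\ell+1)^2$ shapes of dyadic rectangles, and $z$ lies in exactly one rectangle of each shape. Hence $|f_X|\le\rho(\ell+1)^4$.

**Lemma 2:** *Every weighted vote $H$ of $k$ rectangles on $[n]^2$ equals $f_X$ for some $X\in\mathcal X$.*

**Proof:** By Lemma 1 we have $H=\{z:f_1(z)+f_2(z)>\theta\}$. Number the parts $Q_1,Q_2,\dots$ of $\mathcal P_2$ by decreasing value of $f_2$. For each $P\in\mathcal P_1$ the set $\{j:f_1(P)+f_2(Q_j)>\theta\}$ is an initial segment of $[2^{\rho-1}]$. So it is a disjoint union of at most $\rho$ dyadic subintervals of $[2^{\rho-1}]$.

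We use 0-1 vectors with one coordinate for each such subinterval. Let $u_{(P,1)}$ mark the subintervals in this union, and let $u_{(Q_j,2)}$ mark the $\rho$ subintervals that contain $j$. Their inner product is 1 if $f_1(P)+f_2(Q_j)>\theta$, and 0 otherwise. Assign the zero vector to all other elements of $\mathcal I$, and let $X$ be the Gram matrix of these vectors.

At most $2K$ vectors are nonzero, and each has squared length $\le\rho$. Hence $X\in\mathcal X$. Only the two parts that contain $z$ contribute to $f_X(z)$, and their contribution is $H(z)$. ∎

The proof of the next lemma weights the indices by their smoothed empirical frequencies, as is done for matrix completion in [FSSS].

**Lemma 3:** *For all $z_1,\dots,z_m\in[n]^2$,*

$$\mathbf E\sup_{X\in\mathcal X}\frac1m\sum_i\sigma_if_X(z_i)\le2\rho(\ell+1)^4\sqrt{\frac{2K\ln|\mathcal I|}{m}}.$$

**Proof:** We treat each of the $(\ell+1)^4$ pairs of shapes separately. A fixed pair contributes to $f_X(z_i)$ one entry $X_{\alpha_i,\beta_i}$, where $\alpha_i\ne\beta_i$. For $\alpha\in\mathcal I$ let $\deg(\alpha)$ be the number of $i$ with $\alpha\in\{\alpha_i,\beta_i\}$. Let $\Lambda$ be the diagonal matrix with entries $\Lambda_\alpha:=\deg(\alpha)+m/K$. Let $A_i$ have the entry $(\Lambda_{\alpha_i}\Lambda_{\beta_i})^{-1/2}$ at the positions $(\alpha_i,\beta_i)$ and $(\beta_i,\alpha_i)$, and zeros elsewhere.

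The matrix $\sum_iA_i^2$ is diagonal, and its entry at $\alpha$ is at most $\deg(\alpha)/(\Lambda_\alpha\cdot m/K)\le K/m$. By (A), the matrix $A:=\sum_i\sigma_iA_i$ satisfies $\mathbf E\,\lambda_{\max}(A)\le\sqrt{2K\ln|\mathcal I|/m}$. Also $\lambda_{\max}(A)\ge0$, because $A$ has trace 0.

For $X\in\mathcal X$ we have $\mathrm{tr}(\Lambda X)\le2m\rho+(m/K)\cdot2K\rho=4m\rho$. Since $\Lambda^{1/2}X\Lambda^{1/2}$ is positive semidefinite,

$$\sum_i\sigma_iX_{\alpha_i,\beta_i}=\tfrac12\mathrm{tr}\big(A\Lambda^{1/2}X\Lambda^{1/2}\big)\le\tfrac12\lambda_{\max}(A)\,\mathrm{tr}(\Lambda X)\le2m\rho\,\lambda_{\max}(A).$$

Take expectations and sum over the pairs of shapes. ∎

**Proof of Theorem 1:** Put $\eta:=\varepsilon/6$. Fix $H^*\in\mathcal V_k$ whose error is within $\eta$ of the infimum. The learner has three stages. Each uses fresh examples and fails with probability at most $\delta/4$.

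*Construction of the grid.* Draw $n_0:=\lceil(8k/\eta)\ln(32k/\delta)\rceil$ examples. Their coordinates divide each axis into at most $2n_0+1$ classes, namely the observed values and the open gaps. Numbering the classes in order maps $\mathbf R^2$ into $[n]^2$, where $n$ is the least power of 2 above $2n_0$. Replace each rectangle of $H^*$ by the union of the grid cells that it contains. This yields a vote $H'$ of $k$ rectangles on the grid.

The votes $H'$ and $H^*$ can differ at $z$ only if a coordinate of $z$ lies in a gap that contains one of the at most $4k$ endpoints of the sides of these rectangles. Fix such an endpoint $x_0$. Consider the shortest closed interval that begins at $x_0$ and has marginal probability $\ge\eta/(8k)$. It contains an observed value, except with probability $(1-\eta/(8k))^{n_0}\le\delta/(32k)$. If it does, or if there is no such interval, then the part of the gap from $x_0$ upwards has probability $\le\eta/(8k)$. The same holds downwards. A union bound gives $\mathrm{Error}_D(H')\le\mathrm{Error}_D(H^*)+\eta$ with probability $\ge1-\delta/4$.

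*Convex minimization.* Let $L(X):=\mathbf E|f_X(z)-b|$, where $z$ is replaced by its grid cell. By Lemma 3 and (B),

$$O\big(K\rho^2\ell^8(\ln|\mathcal I|+\ln(8/\delta))/\eta^2\big)$$

examples suffice to estimate all values $L(X)$ within $\eta$. Since $\ell$, $\rho$ and $\ln|\mathcal I|$ are $O(\log\frac{2k}{\varepsilon\delta})$, this number is within the claimed bound.

Minimize the empirical value of $L$ over $\mathcal X$ to within $\eta$. The objective is convex and has a polynomial Lipschitz constant. The set $\mathcal X$ has polynomial diameter and contains a ball of inverse polynomial radius. So the ellipsoid method takes polynomial time [GLS]. By Lemma 2 the resulting matrix $X$ satisfies $L(X)\le\mathrm{Error}_D(H')+3\eta$.

*Rounding.* Let $H_\theta:=\{z:f_X(z)>\theta\}$. If $\theta$ is uniform in $[0,1]$, then $H_\theta$ misclassifies $\langle z,b\rangle$ with probability at most $|f_X(z)-b|$. Hence some $H_\theta$ has error at most $L(X)$. The sets $H_\theta$ form a class of VC-dimension at most 1. So minimizing the empirical error on $O(\ln(8/\delta)/\eta^2)$ examples finds one with error at most $L(X)+\eta$, and the learner outputs it.

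The losses add up to $6\eta=\varepsilon$. ∎

## 3 A MATCHING LOWER BOUND FOR UNIONS OF RECTANGLES

Two sequences of random strings, indexed by $N$, are *indistinguishable* if for every family of circuits of size $N^{O(1)}$ the acceptance probabilities differ by $N^{-\omega(1)}$. The circuits may use random data that are independent of their input, since such data can be fixed to their best value.

A *sum problem of arity $r$* specifies for each $N$ a distribution on sets $G\subseteq[N]^r$ of a fixed size $M$, an even modulus $q\le N^{O(1)}$, and a noise distribution on $\mathbf Z$. Draw independently $G$, uniformly random functions $s_1,\dots,s_r:[N]\to\mathbf Z_q$, and noise values $e(v)$. Put

$$y(v):=s_1(v_1)+\dots+s_r(v_r)+e(v)\bmod q\qquad\text{for }v\in G.$$

The problem is *hard* if $(G,y)$ is indistinguishable from $(G,y')$, where $y'$ is uniform in $\mathbf Z_q^G$.

**Sparse LWE Hypothesis:** *For all $r\ge3$ and $C>0$ there is a hard sum problem of arity $r$ with $M\ge N^{r/2-1}$ whose noise values satisfy $|e|\le q/N^C$.*

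The intended instance has truncated discrete Gaussian noise. Its set $G$ is random subject to the following condition, which rules out short linear dependencies and holds with probability $1-o(1)$ (see the proof of Theorem 4).

$(*)$ In every nonempty set of at most $N^{1/r}$ tuples of $G$, some tuple $v$ differs from all the others in one common position $t$.

Sparse learning with errors (LWE) was introduced by Jain, Lin and Saha [JLS] as an analogue of noisy $r$-XOR ([F], [A]). The version in which all nonzero coefficients equal 1 is studied by Bangachev, Bresler, Tiegel and Vaikuntanathan [BBTV]. They give evidence from low-degree tests, for every modulus, that the problem is hard with polynomially fewer than $N^{r/2}$ equations. We stress that the hypothesis is unproved, that we do not derive it from ordinary LWE, and that it has been studied less than noisy $r$-XOR (see [BH]).

We say that $\mathcal H_k$ *requires exponent $\alpha$* if for every $\gamma>0$ there is an $\varepsilon_0>0$ with the following property. For every efficient agnostic learner for $\mathcal H_k$, every constant $\kappa$ and all large $k$,

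$$m(k,\varepsilon,1/2)\ge k^{\alpha-\gamma}/\varepsilon^2\qquad\text{whenever }k^{-\kappa}\le\varepsilon\le\varepsilon_0.$$

**Theorem 2:** *Under the Sparse LWE Hypothesis, $\mathcal U_k$ requires exponent $3/2$.*

The idea is as follows. A rectangle can test the leading digits of both coordinates of a point. We write masks $a_1,\dots,a_r$ into the first coordinate, and the masked values $a_t+v_t$ in reverse order into the second. Each $v_t$ can then be read from $r+1$ leading digits in total, which takes about $N^{r+1}$ rectangles. Using every mask with every equation gives about $N^r\cdot N^{r/2}$ points.

The difficulty is to make the labels of all these points look independent. One cannot simply take an independent copy of the sum problem for each mask, because in general a rectangle does not determine the mask. It determines only a shifted mask, and the shift depends on the equation. The next lemma shows that such shifts do no harm.

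Let $B\ge2$ and $A:=\{0,\dots,B-1\}^n$. For $w\in\mathbf N^n$ and $j\in A$ write $\binom wj:=\prod_i\binom{w_i}{j_i}$. Fix arbitrary maps $\tau_1,\dots,\tau_r:[N]^r\to\mathbf N^n$. Given a sum problem, draw one set $G$. For each $j\in A$ draw independent functions $s_{j,1},\dots,s_{j,r}$ and noise values $e_j(v)$. For $u\in[N]$, $v\in G$ and $a\in A$ define

$$P_t(u,w):=\sum_{j\in A}s_{j,t}(u)\binom wj,\qquad\Delta(v,a):=\sum_{j\in A}e_j(v)\binom aj,$$

$$Y(v,a):=\sum_{t=1}^rP_t\big(v_t,\,a+\tau_t(v)\big)+\Delta(v,a)\bmod q.$$

**Lemma 4 (lifting):** *If the sum problem is hard and $|A|\le N^{O(1)}$, then $(G,Y)$ is indistinguishable from $(G,Y')$, where $Y'$ is uniform in $\mathbf Z_q^{G\times A}$.*

**Proof:** Order $A$ componentwise, and let $y_j(v):=\sum_ts_{j,t}(v_t)+e_j(v)$. Vandermonde's identity $\binom{a+\tau}{j'}=\sum_{j\le j'}\binom aj\binom{\tau}{j'-j}$ gives

$$Y(v,a)=\sum_{j\in A}\binom ajZ_j(v),\qquad Z_j(v):=y_j(v)+\sum_{j'>j}\sum_{t=1}^r\binom{\tau_t(v)}{j'-j}s_{j',t}(v_t).$$

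List $A$ as $j_1,\dots,j_{|A|}$ so that smaller elements come first. In this order the integer matrix $\big(\binom aj\big)_{a,j}$ is triangular with ones on the diagonal. It is therefore invertible modulo $q$, and it maps uniform vectors to uniform vectors. So it suffices to prove the claim for $Z$ in place of $Y$.

Let $Z^{(i)}$ arise from $Z$ by replacing $Z_{j_1},\dots,Z_{j_i}$ with independent uniform vectors. Then $Z^{(0)}=Z$, and $Z^{(|A|)}$ is uniform. Given an input $(G,y)$ and an index $i$, we proceed as follows.

1. Choose $Z_{j_1},\dots,Z_{j_{i-1}}$ uniformly.
2. Draw the functions and noise values for $j_{i+1},\dots,j_{|A|}$. They determine $Z_{j_{i+1}},\dots,Z_{j_{|A|}}$, and also the double sum in $Z_{j_i}$.
3. Let $Z_{j_i}$ be $y$ plus that double sum.

If $y$ comes from the sum problem, this produces $Z^{(i-1)}$. If $y$ is uniform, it produces $Z^{(i)}$. Hence a circuit with advantage $\zeta$ between $Z^{(0)}$ and $Z^{(|A|)}$ yields, for some $i$, a polynomially larger circuit with advantage $\ge\zeta/|A|$ for the sum problem. ∎

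We next turn a learner into a distinguisher, following the general method of [DLS] and [DV]. Fix $r$. A *hard layout* consists, for each large $k$, of a random finite set $\Omega$ of points with $O(\log k)$-bit integer coordinates, and random values $Y(z)\in\mathbf Z_q$ for $z\in\Omega$. Here $q\le k^{O(1)}$ is even, and $|\Omega|$ depends only on $k$ and tends to infinity.

For each outcome of $\Omega$ there must be families $\mathcal R_1,\dots,\mathcal R_r$, with at most $k$ rectangles in total, such that each $z\in\Omega$ lies in exactly one $R_t(z)\in\mathcal R_t$. The values must have the form

$$Y(z)=S_1(R_1(z))+\dots+S_r(R_r(z))+\Delta(z)\bmod q$$

with random $S_t:\mathcal R_t\to\mathbf Z_q$ and $\Delta:\Omega\to\mathbf Z$. We require:

(i) Given $\Omega$, for each $z$ the $r$ values $S_t(R_t(z))$ are uniform, and they and $\Delta(z)$ are mutually independent.

(ii) Given $\Omega$, $\Pr[|\Delta(z)|>q/8]=o(1)$, uniformly in $\Omega$ and $z$.

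(iii) $(\Omega,Y)$ is indistinguishable from $\Omega$ with independent uniform values, with $k$ as the size parameter.

**Lemma 5:** *Suppose that a hard layout exists, and let $c:=(8r)^{-r}$. Then every efficient agnostic learner for $\mathcal U_k$ satisfies $m(k,\varepsilon,1/2)\ge2^{-15}c^5|\Omega|/\varepsilon^2$, for every constant $\kappa$, all large $k$ and all $\varepsilon\in[k^{-\kappa},c/8]$.*

**Proof:** Put $b(z):=0$ if $Y(z)$ is congruent to an integer in $[-q/4,q/4)$, and $b(z):=1$ otherwise. Each case covers exactly $q/2$ residues. Let $\sigma_z:=1-2b(z)$, and define

$$\mathrm{corr}(H):=\frac1{|\Omega|}\sum_{z\in\Omega}\sigma_z\,(1-2H(z)).$$

Let $\lambda:=8\varepsilon/c\le1$. The distribution $D$ picks $z\in\Omega$ uniformly and labels it with $b(z)$, flipped with probability $(1-\lambda)/2$. Then $\mathrm{Error}_D(H)=(1-\lambda\,\mathrm{corr}(H))/2$. Our distinguisher runs the learner on $m:=m(k,\varepsilon,1/2)$ examples from $D$, and accepts if the output $H$ has $\mathrm{corr}(H)\ge c/4$. This takes time $k^{O(1)}$.

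*Values from the layout.* Call a residue *small* if it is congruent to an integer of absolute value $<q/(8r)$. At least a fraction $1/(8r)$ of the residues are small. Let $H^*\in\mathcal U_k$ be the union, over all $t$, of those $R\in\mathcal R_t$ for which $S_t(R)$ is not small.

By (i) we have $\mathbf E\sigma_z=0$ and $\Pr[z\notin H^*]\ge c$. If $z\notin H^*$ and $|\Delta(z)|\le q/8$, then $\sigma_z=1$. With (ii) we get, for large $k$,

$$\mathbf E\big[\sigma_z(1-2H^*(z))\big]=2\,\mathbf E\big[\sigma_z(1-H^*(z))\big]\ge2c-o(1)\ge c.$$

Since $\mathrm{corr}\le1$, it follows that $\mathrm{corr}(H^*)\ge c/2$ with probability $\ge c/2$. When the learner succeeds, $\mathrm{corr}(H)\ge\mathrm{corr}(H^*)-2\varepsilon/\lambda=\mathrm{corr}(H^*)-c/4$. So the distinguisher accepts with probability $\ge c/4$.

*Uniform values.* Now the $\sigma_z$ are independent uniform signs. Conditioned on $\Omega$, the examples and the learner's random choices, they are still independent. Let $\mu_z$ be their conditional means.

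Suppose that $z$ occurs $j$ times among the examples. Let $p_+$ and $p_-$ be the distributions of its $j$ labels for $\sigma_z=1$ and $\sigma_z=-1$. Then $\mu_z=(p_+-p_-)/(p_++p_-)$, evaluated at the observed labels. Summing over all possible label sequences, the expectation of $\mu_z^2$ given $j$ is

$$\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2=2\big(1-(1-\lambda^2)^{j/2}\big)\le2j\lambda^2.$$

Thus $\mathbf E\mu_z^2\le2\lambda^2m/|\Omega|$. The squared conditional mean of $\mathrm{corr}(H)$ is at most the average of the $\mu_z^2$, and its conditional variance is at most $1/|\Omega|$. Hence $\mathbf E\,\mathrm{corr}(H)^2\le(2\lambda^2m+1)/|\Omega|$. By Markov's inequality the distinguisher accepts with probability at most $16(2\lambda^2m+1)/(c^2|\Omega|)$.

By (iii) this number must exceed $c/8$ for all large $k$. As $|\Omega|\to\infty$, we get $2\lambda^2m\ge c^3|\Omega|/256$, which is the claim. ∎

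**Proof of Theorem 2:** Given $\gamma$, choose constants $r\ge3$ and $B\ge2$ so large that

$$\frac{3r/2-1}{(r+1)(1+1/\log_2B)}>\frac32-\gamma.\tag{1}$$

Take a hard sum problem of arity $r$ for $C:=Br$. Given $k$, let $\nu$ be the largest integer with $r(2B)^{\nu(r+1)}\le k$. Put $N:=B^\nu$, and identify $[N]$ with the set $V:=\{0,\dots,B-1\}^\nu$ of blocks of $\nu$ digits. We apply Lemma 4 with $A:=V^r$, so that $n=\nu r$, and with

$$\tau_t(v):=(0,\dots,0,v_{t+1},\dots,v_r).$$

For $(v,a)\in G\times A$ put $a'_t:=a_t+v_t$, added digit by digit. All digits of $a'_t$ are below $2B$. Assign to $(v,a)$ the point whose coordinates have the base $2B$ expansions

$$a_1a_2\cdots a_r\qquad\text{and}\qquad a'_ra'_{r-1}\cdots a'_1,$$

with the most significant block first. This map is injective. Let $\Omega$ be its image, and give each point the value $Y(v,a)$.

Fixing the leading blocks $a_1,\dots,a_t$ and $a'_r,\dots,a'_t$ confines each coordinate to an interval. Let $\mathcal R_t$ be the family of the resulting disjoint rectangles. It has at most $(2B)^{\nu(r+1)}$ members, so there are at most $k$ rectangles in total. The member of $\mathcal R_t$ that contains the point for $(v,a)$ determines

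$$v_t=a'_t-a_t\qquad\text{and}\qquad a+\tau_t(v)=(a_1,\dots,a_t,a'_{t+1},\dots,a'_r).\tag{2}$$

So we may define its value $S_t$ to be $P_t(v_t,a+\tau_t(v))$.

We check that this is a hard layout. The uniform term $s_{0,t}(v_t)$ has coefficient 1 in $P_t$, and it occurs in no other $P_{t'}$ and not in $\Delta$. This gives (i). Condition (ii) holds because

$$|\Delta(v,a)|\le\frac q{N^{Br}}\sum_{j\in A}\binom aj\le\frac q{2^{B\nu r}}\,2^{(B-1)\nu r}\le\frac q8.$$

Condition (iii) is Lemma 4, since $N=k^{\Theta(1)}$.

Finally $|\Omega|\ge N^{3r/2-1}$ and $k=O(N^{(r+1)(1+1/\log_2B)})$. By (1), $|\Omega|/k^{3/2-\gamma}\to\infty$, and Lemma 5 completes the proof. ∎

## 4 EXTENSIONS AND APPLICATIONS

The lifting lemma increases the noise. This is why Theorem 2 starts from noise of very small magnitude. For $q=2$ a shorter lift is still possible, and it gives a superlinear bound from the much older noisy 3-XOR problem.

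**Theorem 3:** *Let $0<\beta\le1/2$. Suppose that there is a hard sum problem with $r=3$, $q=2$ and $M=\Omega(N^\mu)$, whose noise values are 1 with probability $O(N^{-\beta})$ and 0 otherwise. Then $\mathcal U_k$ requires exponent $(\mu+2\beta)/(3/2+\beta)$.*

**Proof:** Let $N=2^\nu$. Let $n$ be the largest integer $\le2\beta\nu-2\log_2\nu$ that has the parity of $\nu$. Given $k$, choose $\nu$ maximal with $3\cdot2^{(3\nu+n)/2}\le k$. Then $k=N^{3/2+\beta-o(1)}$.

Split the bit string $v_2$ into strings $v',v'',v'''$ of lengths $(\nu-n)/2$, $(\nu-n)/2$ and $n$. Apply Lemma 4 with $B=2$, $\tau_1=\tau_2=0$ and $\tau_3(v)=v'''$. Keep only those $a\in\{0,1\}^n$ that have at most $n/2$ ones. Map $(v,a)$ injectively to the point whose coordinates have the binary expansions

$$v'\,a\,v_1\qquad\text{and}\qquad v''\,(a\oplus v''')\,v_3.$$

Let $\mathcal R_1$ consist of the vertical lines through these points, and $\mathcal R_3$ of the horizontal lines. Let $\mathcal R_2$ consist of the rectangles that fix the first $(\nu+n)/2$ bits of both coordinates. Each family has at most $2^{(3\nu+n)/2}$ members.

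The member of $\mathcal R_t$ that contains a point determines $v_t$ and the residue of $a+\tau_t(v)$ modulo 2. For $B=q=2$ this determines $P_t(v_t,a+\tau_t(v))$, since $\binom wj$ is then a product of entries of $w$. Conditions (i) and (iii) follow as before. Also $\Delta(v,a)$ is a sum of at most $2^{n/2}\le N^\beta/\nu$ noise values, so it is nonzero with probability $O(1/\nu)$. This gives (ii).

Since $|\Omega|\ge2^{n-1}M\ge N^{\mu+2\beta-o(1)}$, Lemma 5 yields the claim. ∎

**Remark:** The exponent exceeds 1 as soon as $\mu+\beta>3/2$. It is $18/17$ for the parameters $\mu=1.4$, $\beta=0.2$ of the cryptosystem in [ABW]. It tends to $5/4$ as $\mu\to3/2$ and $\beta\to1/2$.

In the statistical query model of Kearns [K] no assumption is needed. There the learner submits functions $\varphi(z,b)$ with values in $[-1,1]$, and it receives $\mathbf E_D\varphi$ up to an additive *tolerance*. A sample of size $k^{3/2}$ corresponds to a tolerance of about $k^{-3/4}$.

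**Theorem 4:** *For every $\gamma>0$ there are $\varepsilon_0,\alpha>0$ such that the following holds for all large $k$. Every agnostic learner for $\mathcal U_k$ with $\varepsilon=\varepsilon_0$ and $\delta=1/2$ that uses statistical queries of tolerance $k^{-3/4+\gamma}$ needs at least $2^{k^\alpha}$ queries.*

**Proof:** We may assume $\gamma<3/4$. Take $r,B,N$ as in the proof of Theorem 2, and draw $M:=\lceil N^{r/2-1}\rceil$ tuples independently and uniformly.

Suppose that $j\le N^{1/r}$ of them violate $(*)$. Then at least $rj/2$ of their $rj$ entries repeat an earlier entry in the same position. Each entry does so with conditional probability at most $j/N$. So such $j$ tuples exist with probability at most

$$M^j\,2^{rj}(j/N)^{rj/2}\le(2^{r+1}/\sqrt N)^j.$$

The sum over $j$ is $o(1)$. Fix an outcome $G$ without violations. Its tuples are distinct, by the case $j=2$. Construct $\Omega$ and $\mathcal R_1,\dots,\mathcal R_r$ from $G$ as in the proof of Theorem 2, so that $|\Omega|\ge k^{3/2-\gamma}$.

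Select each rectangle independently with probability $1/2$. Let $b(z)$ be the parity of the number of selected rectangles that contain $z$. Let $D$ be uniform on the pairs $\langle z,b(z)\rangle$ with $z\in\Omega$. Define $\sigma_z$ and $\mathrm{corr}$ as in Lemma 5. The computation given there shows that the union $H^*$ of the selected rectangles has $\mathbf E\,\mathrm{corr}(H^*)=2^{1-r}$. Hence $\mathrm{corr}(H^*)\ge2^{-r}$ with probability $\ge2^{-r}$.

Let $h$ be the largest even integer $\le\min(N^{1/r},k^\gamma/4)$, and let $U\subseteq\Omega$ with $1\le|U|\le h$. Apply $(*)$ to the tuples that occur in $U$, obtaining $v$ and $t$. Take a point $z\in U$ with tuple $v$. By (2), $R_t(z)$ contains no other point of $U$. Hence $\mathbf E\prod_{z\in U}\sigma_z=0$, and the signs $\sigma_z$ are $h$-wise independent.

For any fixed $\psi:\Omega\to[-1,1]$, the average of $\psi(z)\sigma_z$ over $\Omega$ therefore has $h$-th moment at most $(h/|\Omega|)^{h/2}$. Call $\psi$ *revealing* if this average exceeds $k^{-3/4+\gamma}$ in absolute value. As $k^{-3/4+\gamma}\ge2\sqrt{h/|\Omega|}$, this has probability at most $2^{-h}$.

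Write each query as $\varphi_0(z)+\psi(z)(1-2b)$. Answer with the average of $\varphi_0$ unless $\psi$ is revealing, and answer exactly otherwise. These answers are legal. Up to the first revealing query, the run agrees with one that does not depend on the labels. So for a learner with $Q$ queries and output $H$, the probability that some query or the function $1-2H$ is revealing is at most $(Q+1)2^{-h}$.

Let $\varepsilon_0:=2^{-r-2}$. With probability $\ge2^{-r-1}$ we have $\mathrm{corr}(H^*)\ge2^{-r}$ and the learner succeeds. Then $\mathrm{corr}(H)\ge2^{-r-1}$, so $1-2H$ is revealing. It follows that $Q+1\ge2^{h-r-1}$, where $h=k^{\Omega(1)}$. ∎

**Remark:** Theorem 4 does not make Lemma 4 superfluous. Its proof uses only an expansion property, and there are noisy XOR instances with good expansion that are nevertheless easy [BLRS].

Both of our methods extend to $d$ attributes. The two bounds below coincide for $d=2$.

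**Theorem 5:** *Fix $d\ge2$. Weighted votes of $k$ axis-parallel boxes in $\mathbf R^d$ have an efficient agnostic learner that uses $\tilde O(k^{d-\lfloor d^2/4\rfloor/d}/\varepsilon^2)$ examples. Under the Sparse LWE Hypothesis, unions of $k$ boxes require exponent $(d+1)/2$, even if each box restricts only two attributes.*

**Proof:** Put $d_1:=\lfloor d/2\rfloor$, $d_2:=d-d_1$ and $g:=\lceil k^{d_2/d}\rceil$. In Lemma 1, cut each of the first $d_1$ axes at every $g$-th break. This gives $O(k^{d_1^2/d})$ columns. In each column at most $d_1g$ boxes have an interior break on one of these axes, and their sum $f_1$ has $O(g^d)=O(k^{d_2})$ pieces. The sum $f_2$ of the other terms depends only on the last $d_2$ coordinates, so it also has $O(k^{d_2})$ pieces.

Thus $K=O(k^{d-d_1d_2/d}\ell^d)$, and $d_1d_2=\lfloor d^2/4\rfloor$. The rest of section 2 applies with $(\ell+1)^d$ shapes and $2dk$ endpoints.

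For the lower bound take a sum problem of arity $(d-1)r$ with $C=Br$. Write its tuples as $(v^2,\dots,v^d)$ with $v^i\in V^r$, and keep $A=V^r$. The first coordinate of a point lists the blocks of $a$. For $i\ge2$ the $i$-th coordinate lists the blocks of $a+v^i$ in reverse order.

For the variable $v^i_t$ use the shift $\tau_t(v^i)$ and the family $\mathcal R_t$ in the attributes 1 and $i$. Conditions (i) to (iii) hold as in Theorem 2, and Lemma 5 does not depend on the dimension. There are $O((2B)^{\nu(r+1)})$ boxes and at least $N^{(d+1)r/2-1}$ points. Choosing $r$ and $B$ large gives the claim. ∎

## 5 CONCLUSION

For intervals and for disjoint rectangles, agnostic learning in polynomial time needs hardly more examples than the VC-dimension demands. We have shown that overlap changes this. For unions and weighted votes of $k$ rectangles in the plane, about $k^{3/2}/\varepsilon^2$ examples suffice, and under the Sparse LWE Hypothesis no smaller power of $k$ does.

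Three questions remain open. We have not obtained the exponent $3/2$ from noisy XOR, because lifting makes errors modulo 2 too frequent. For $d\ge3$ the bounds of Theorem 5 do not meet. Finally, our learner solves a large semidefinite program, and it would be useful to reach the same sample size in nearly linear time.
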